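# How Many Datapoints Does an Error Locator Need?

Claude

*Autonomous unpublished manuscript*

## Tight Bounds for Welch–Berlekamp Interpolation on Random Points

**Abstract.** A polynomial of total degree at most $d$ in $m$ variables has $K=\binom{d+m}{m}$ coefficients. Its values at $K+2t$ random points determine it, even if $t$ of them are Byzantine, provided the others are exact. Daltrophe, Dolev and Lotker reconstruct it from a larger sample by the Welch–Berlekamp method, and ask whether a different error locator would save datapoints. We answer this question for every linear space of locators, including spaces that are not polynomial and that depend on the sample locations. For random points in the plane, the optimum is exactly $K+2t+ds$, where $s\ge0$ is the least integer with $\binom{s+2}{2}\ge t$. For every fixed $m\ge2$ and all $t\ge2$, it is $K+2t+\Theta(d^{m-1}t^{1/m}+d\,t^{1-1/m})$. The lower bounds concern decoders of Welch–Berlekamp type, including all error-correcting pairs, rather than arbitrary algorithms.

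## 1 Introduction

Suppose that sensors at random locations report the values of an unknown polynomial, and that a few of them lie. On a line, the Welch–Berlekamp (WB) algorithm [17] recovers the polynomial from as few reports as information theory allows. It solves one linear system for an *error locator*, a function that vanishes at the lying sensors.

Daltrophe, Dolev and Lotker [6] extended the method to spatial data. In the plane they use a locator that depends on one coordinate, and they need $t+\binom{d+t+2}{2}$ random datapoints to remove $t$ Byzantine values. They ask whether a multivariate locator can lower this number, and argue that it does not [6, Section 2]. In fact it does. We determine how much any choice of locators can save.

### Basic Definitions.

- $\mathbb F$ is an infinite field. $P_d$ is the space of $m$-variate polynomials of total degree at most $d$, and $K=K_m(d)=\binom{d+m}{m}$ is its dimension.
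- A *sample* $X$ is a list of $N$ points of $\mathbb F^m$. Vectors in $\mathbb F^X$ are multiplied coordinatewise, and a polynomial stands for its vector of values. Orthogonality refers to the form $\sum_{x\in X}a(x)b(x)$.
- A property holds for *general* $X$ if it holds outside a proper algebraic subset of $(\mathbb F^m)^N$. Over $\mathbb R$, it then holds with probability one for independent points drawn from any density.
- For $t\ge1$, $s(t)$ is the least integer $s\ge0$ with $\binom{s+2}{2}\ge t$. Thus $s(t)=\sqrt{2t}+O(1)$.

### Locating Byzantine Data.

**Definition 1.1 (Locator scheme).** A *$t$-locator scheme* for $P_d$ on $X$ consists of subspaces $E,Q\subseteq\mathbb F^X$ with $ep\in Q$ for all $e\in E$ and $p\in P_d$. We require the following whenever $y\in\mathbb F^X$ differs from some $p\in P_d$ in at most $t$ positions:

1. there is a nonzero $e\in E$ with $ey\in Q$;
2. for every such $e$, $p$ is the unique polynomial in $P_d$ with $ep=ey$.

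The spaces may depend on $X$ in any way, and we do not charge for finding them. The algorithm of [6] corresponds to taking for $E$ the polynomials of degree at most $t$ in the first coordinate, and $Q=P_{d+t}$.

The definition is a variant of the *error-correcting pairs* of Pellikaan [16] and Kötter [11]. Every such pair $(A,B)$ for $P_d$, on a sample that determines the polynomials of $P_d$, gives a scheme $(A,B^\perp)$. Multivariate locators are familiar in this setting; see Hansen [8] for toric codes. The new part of our results is the lower bounds.

The closest earlier lower bound is due to Márquez-Corbella and Pellikaan [14]. They show that an MDS code of distance $2t+1$ with a $t$-error-correcting pair is a generalized Reed–Solomon code. In our setting this addresses the single value $N=K+2t$. Mirandola and Zémor [15] classify the pairs of MDS codes whose product has the least possible dimension, and Couvreur, Tanisali and Zémor [5] treat squares whose dimension is larger by one. To our knowledge, no earlier bound shows that the excess over $K+2t$ must grow with $d$ or $t$.

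Other work changes the model. Kim and Kopparty [10] decode up to half the distance on product sets. Arora and Khot [1] and Arora et al. [2] allow noise at every point and seek an approximation. Here the honest values are exact.

We prove the following results for general samples.

- In the plane, a $t$-locator scheme exists if and only if $N\ge K+2t+d\,s(t)$ (Theorem 2.1).
- For fixed $m\ge2$ and all $t\ge2$, the necessary and sufficient excess over $K+2t$ has order $d^{m-1}t^{1/m}+d\,t^{1-1/m}$ (Theorem 3.1).
- In the plane, products of $P_d$ with MDS codes satisfy a sharp inequality of Brunn–Minkowski type, as long as the codimension of the product is at least the dimension of the code (Corollary 2.8).

The main argument moves some of the points onto a hyperplane, as in Hirschowitz's Horace method for interpolation [9]. The difficulty is that the unknown spaces $E,Q$ move with the points and may cease to be a scheme. We keep track only of a matroid intersection number, which survives the motion.

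## 2 Planar Data

**Theorem 2.1.** *Let $m=2$ and $d,t\ge1$. A general sample of $N$ points admits a $t$-locator scheme for $P_d$ if*
$$N\ \ge\ \binom{d+2}{2}+2t+d\,s(t),$$
*and admits none otherwise. In the first case, Algorithm 1 reconstructs the polynomial in $O(N^3)$ field operations.*

The proof consists of Claims 2.2–2.7. Apart from the last one, we state them for every dimension, since Section 3 uses them again. For the planar case, put
$$\varphi(d,t)=K_2(d)-1+d\,s(t)\quad(t\ge1),\qquad \varphi(d,0)=0 .$$

### Reconstructing the Polynomial.

We use the usual error-correcting pair of polynomial spaces, with the roles of its two members exchanged. Let $U$ be a finite-dimensional space of polynomials with $\dim U\ge t$, and let $U'$ be the span of $U\cdot P_d$.

> **Algorithm 1.** Reconstruct $p$ from $y\in\mathbb F^X$.
>
> - **Step 1.** Find a nonzero $e\in\mathbb F^X$ with $e\perp U'$ and $ey\perp U$.
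> - **Step 2.** Output the polynomial of $P_d$ that agrees with $y$ on the support of $e$.

**Claim 2.2 (Correctness).** *If $X$ is general and $N\ge\dim U'+t+1$, then $E=(U'|_X)^\perp$ and $Q=(U|_X)^\perp$ form a $t$-locator scheme.*

*Proof.* Clearly $E\cdot P_d\subseteq Q$. For any fixed $k$-dimensional space of polynomials, the evaluations at $k$ general points are linearly independent. Hence a nonzero vector of $Q$ has more than $t$ nonzero entries, and a nonzero vector of $E$ has more than $\dim U'\ge K$ nonzero entries.

Since $\dim E>t$, some nonzero $e\in E$ vanishes at all errors, and then $ey=ep\in Q$. Conversely, let $0\ne e\in E$ and $ey\in Q$. Then $e(y-p)\in Q$ has at most $t$ nonzero entries, so it is zero. Thus $y=p$ on the support of $e$, and these points determine $p$. ∎

In the plane, let $s=s(t)$ and $j=t-\binom{s+1}{2}$, so that $1\le j\le s+1$. Let $U_t$ be spanned by the monomials of degree less than $s$, together with $x_1^{s-i}x_2^{i}$ for $0\le i<j$. Then $\dim U_t=t$. The space $U_t'$ is spanned by the monomials of degree less than $s+d$ and by $j+d$ monomials of degree $s+d$. Therefore
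$$\dim U_t'=\binom{s+d+1}{2}+j+d=t+\varphi(d,t).\tag{1}$$
Claim 2.2 now gives the upper bound of Theorem 2.1. Both steps of the algorithm are linear systems of size $O(N)$.

### Pairs and Their Rank.

A *$d$-pair* on $X$ is a pair of subspaces $A,B\subseteq\mathbb F^X$ with
$$\sum_{x\in X}p(x)a(x)b(x)=0\qquad(p\in P_d,\ a\in A,\ b\in B).$$
For any two subspaces $A,B$, call $T\subseteq X$ *common* if $A|_T=B|_T=\mathbb F^T$. The *rank* of $(A,B)$ is the largest size of a common set. We use two standard descriptions of it.

- **(R1)** It is the largest rank of a bilinear form $\sum_x\lambda_x a(x)b(x)$ on $A\times B$, over $\lambda\in\mathbb F^X$. This follows from the Cauchy–Binet formula.
- **(R2)** It is the minimum of $\dim A|_{X_1}+\dim B|_{X_2}$ over all partitions $X=X_1\sqcup X_2$. This is Edmonds' matroid intersection theorem [7].

**Claim 2.3 (Reduction).** *If $(E,Q)$ is a $t$-locator scheme, then $\dim E\ge t+1$ and $(E,Q^\perp)$ is a $d$-pair of rank at least $t$.*

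*Proof.* It is a $d$-pair because $E\cdot P_d\subseteq Q$. We apply Definition 1.1 with $p=0$ and with $y$ the indicator of a set $T$.

If $\dim E\le t$, choose $T$ of size $\dim E$ so that restriction of $E$ to $T$ is injective. Then $ey\ne0$ for all nonzero $e\in E$, so conditions 1 and 2 cannot both hold. Hence $\dim E>t$.

Now choose $T$ of size $t$ with $E|_T=\mathbb F^T$. A nonzero vector of $Q$ supported on $T$ would equal $ey$ for some $e\in E$, violating condition 2. So there is no such vector, which means that $Q^\perp|_T=\mathbb F^T$. ∎

Extending the field preserves pairs, dimensions and ranks. In all lower bound proofs we therefore assume that $\mathbb F$ is algebraically closed.

Let $\mathcal M$ be the variety of $N$-tuples $(M_x)$ of $t\times t$ matrices such that each $M_x$ has rank at most one and their span contains an invertible matrix. A *$t$-system* on $X$ is a tuple in $\mathcal M$ with
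$$\sum_{x\in X}p(x)M_x=0\qquad(p\in P_d).\tag{2}$$
A $d$-pair with a common set $T$ of size $t$ gives a $t$-system. Choose $a_i\in A$ and $b_i\in B$ restricting to the unit vectors on $T$, and put $M_x=(a_i(x)b_j(x))_{i,j}$. Conversely, factor each matrix of a $t$-system in this form. By (R1), the spans of the $a_i$ and of the $b_j$ form a $d$-pair whose two dimensions and rank all equal $t$.

The next claim says that systems survive limits. It is a form of the closure theorem for rank-one symbolic determinants of Chatterjee, Ghosh, Gurjar and Raj [3]. We give a short proof by rescaling, in the manner of Langton [12].

**Claim 2.4 (Limits).** *Let $W\subseteq\mathbb F^n\times\mathcal M$ be Zariski closed and invariant under $(M_x)\mapsto(GM_xH)$ for $G,H\in GL_t$. Then the projection of $W$ to $\mathbb F^n$ is closed.*

*Proof.* Let $w_0$ lie in the closure of the projection. By curve selection, $W$ has a point $(w,M)$ over $\mathbb F((\pi))$ with $w\in\mathbb F[[\pi]]^n$ and $w(0)=w_0$. After scaling, all entries of $M$ lie in $\mathbb F[[\pi]]$. Let $v\ge0$ be the least $\pi$-adic valuation of a coefficient of the nonzero polynomial $\det\sum_x\lambda_xM_x$. If $v=0$, then $M(0)\in\mathcal M$, and so $(w_0,M(0))\in W$.

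Suppose $v>0$. By (R1) and (R2), after constant changes of basis there are $t_1+t_2<t$ such that each $M_x(0)$ is supported on the first $t_1$ rows or on the first $t_2$ columns. In every $M_x$, divide the last $t-t_1$ rows by $\pi$ and multiply the first $t_2$ columns by $\pi$. The entries stay in $\mathbb F[[\pi]]$, the point stays in $W$, and $v$ decreases by $t-t_1-t_2>0$. Repeating this, we reach $v=0$. ∎

For $m\ge1$ and $d,t\ge0$, let $\nu_m(d,t)$ be the least $N$ such that *every* list of $N$ points carries a $d$-pair of rank at least $t$. It is finite: take $t$ disjoint groups of $K+1$ points, let $A$ be spanned by their indicators, and let $B$ be spanned by one nonzero vector orthogonal to $P_d$ on each group. Define the *gap*
$$\gamma_m(d,t)=\nu_m(d,t)-2t .$$
In particular, $\gamma_m(d,0)=0$. By Claim 2.4, a general list of fewer than $\nu_m(d,t)$ points carries no $d$-pair of rank at least $t$.

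**Claim 2.5 (Gap inequality).** *For general $X$, every $d$-pair $(A,B)$ of rank at least $t$ satisfies*
$$|X|\ \ge\ \dim A+\dim B+\gamma_m(d,t).\tag{3}$$
*Moreover, $\gamma_m(d,t)$ is nondecreasing in $t$, and $\gamma_m(d,t)\ge K_m(d)-1$ for $t\ge1$.*

*Proof.* Fix a common set $T$ of size $t$. If $\dim B>t$, choose $x\notin T$ with $B|_{T\cup\{x\}}=\mathbb F^{T\cup\{x\}}$. Replace $B$ by $\{b\in B:b(x)=0\}$ and delete the point $x$. The result is a $d$-pair for which $T$ is still common, and $\dim B$ has dropped by one. The dimension of $A$ is unchanged, because a nonzero vector supported on $x$ is not orthogonal to the original $B$.

Repeat this for $B$ and then for $A$, until both have dimension $t$. The remaining $|X|-\dim A-\dim B+2t$ points are general and carry a pair of rank $t$. This proves (3).

For monotonicity, apply (3) with $t'\le t$ to a pair of rank at least $t$ on $\nu_m(d,t)$ general points. Finally, a pair of positive rank gives a nonzero vector $ab$ orthogonal to $P_d$. On general points this requires $|X|\ge K+1$, so $\gamma_m(d,1)\ge K-1$. ∎

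By Claims 2.3 and 2.5, a general sample that admits a $t$-locator scheme has size
$$N\ \ge\ 2t+1+\gamma_m(d,t).\tag{4}$$

### Moving Datapoints onto a Hyperplane.

**Claim 2.6 (Recursion).** *Let $m\ge2$, $d,t\ge1$, $r=\gamma_m(d,t)$ and $0\le k\le 2t+r$. There are nonnegative integers $h\le t$, $g$, $u_1$, $u_2$ such that:*

- **(a)** $r\ge k-2h+\gamma_m(d-1,t-h)$;
- **(b)** $\gamma_{m-1}(d,h)\le g\le k-2h$;
- **(c)** $u_1+u_2=t+h+g-k$ *and* $r\ge g+\gamma_m(d,u_1)+\gamma_m(d,u_2)$.

*Proof.* Let $Y$ consist of $k$ general points of a hyperplane $\{\ell=0\}$, and let $Z$ consist of $2t+r-k$ general points of $\mathbb F^m$. By the definition of $\nu$, the list $Y\sqcup Z$ carries a $d$-pair $(A,B)$ whose dimensions and rank equal $t$. Fix a form $\omega$ as in (R1) that is nondegenerate on $A\times B$. Define $h$ so that $(A|_Z,B|_Z)$ has rank $t-h$.

The function $\ell$ vanishes on $Y$ and nowhere on $Z$. Hence $(A|_Z,\ell B|_Z)$ is a $(d-1)$-pair on $Z$ of rank $t-h$. This gives $|Z|\ge2(t-h)+\gamma_m(d-1,t-h)$, which is (a).

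By (R2), there is a partition $Z=Z_1\sqcup Z_2$ such that $t_1=\dim A|_{Z_1}$ and $t_2=\dim B|_{Z_2}$ satisfy $t_1+t_2=t-h$. Put
$$A'=\{a\in A:a|_{Z_1}=0\},\qquad B'=\{b\in B:b|_{Z_2}=0\},$$
$$\alpha=\dim A'|_Y,\qquad\beta=\dim B'|_Y,\qquad g=k-\alpha-\beta .$$
All products of elements of $A'$ and $B'$ are supported on $Y$, so $(A'|_Y,B'|_Y)$ is a $d$-pair on $Y$. The spaces $A',B'$ have codimensions $t_1,t_2$, so $\omega$ has rank at least $h$ on $A'\times B'$. By (R1), the pair on $Y$ has rank at least $h$. Thus $\alpha,\beta\ge h$, and (3) in dimension $m-1$ gives $g\ge\gamma_{m-1}(d,h)$. This is (b).

Let $A''$ consist of the vectors of $A'$ that vanish on $Y$. They are supported on $Z_2$, and $u_2:=\dim A''=t-t_1-\alpha$. The form $\omega$ has rank $u_2$ on $A''\times B$. Hence $(A''|_{Z_2},B|_{Z_2})$ is a $d$-pair of rank $u_2$ on the general list $Z_2$, and
$$|Z_2|\ge u_2+t_2+\gamma_m(d,u_2).$$
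Symmetrically, with $u_1=t-t_2-\beta$,
$$|Z_1|\ge t_1+u_1+\gamma_m(d,u_1).$$
Adding these to $|Y|=\alpha+\beta+g$ gives
$$2t+r\ge2t+g+\gamma_m(d,u_1)+\gamma_m(d,u_2).$$
Finally, $u_1+u_2=2t-(t-h)-(k-g)$. This proves (c). ∎

**Claim 2.7 (Planar gap).** *For all $d,t\ge0$, $\gamma_2(d,t)\ge\varphi(d,t)$.*

*Proof.* First, $\varphi(d,\cdot)$ is subadditive. Indeed,
$$\binom{i+2}{2}+\binom{j+2}{2}\le\binom{i+j+3}{2}$$
gives $s(u_1+u_2)\le s(u_1)+s(u_2)+1$ for $u_1,u_2\ge1$, and $K_2(d)-1\ge d$.

We use induction on $d$, and for fixed $d$ on $t$. If $d=0$ or $t=0$, then $\varphi=0$. Otherwise let $s=s(t)$ and apply Claim 2.6 with $k=d+1+s$. This is allowed because $r\ge d$ and $s<t$.

If $h=0$, then (a) gives
$$r\ge d+1+s+\varphi(d-1,t)=\varphi(d,t).$$

If $h\ge1$, then (b) and Claim 2.5 give $d\le g\le d+1+s-2h$. So $s\ge1$, and $u=u_1+u_2$ satisfies $t-s\le u\le t-h<t$. Since $t>\binom{s+1}{2}$, we have $u>\binom s2$. Hence $u\ge1$ and $s(u)\ge s-1$. By (c), induction and subadditivity,
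$$r\ge d+\varphi(d,u_1)+\varphi(d,u_2)\ge d+\varphi(d,u)\ge\varphi(d,t).\qquad∎$$

Claim 2.7 and (4) give $N\ge K+2t+d\,s(t)$. This completes the proof of Theorem 2.1.

**Example 1.** Take $d=20$ and $t=100$, so that $K=231$ and $s(t)=13$. The polynomial is determined by $431$ datapoints, and the algorithm of [6] uses $7481$. Algorithm 1 uses $691$, and no locator scheme works with $690$ random points.

Recall that a code $A\subseteq\mathbb F^X$ of dimension $a$ is *MDS* if it restricts onto every set of $a$ coordinates. Write $A*P_d$ for the span of $A\cdot P_d$.

**Corollary 2.8 (Growth of products).** *Let $X$ be general in the plane, and let $A\subseteq\mathbb F^X$ be MDS of dimension $a\ge1$. If $\dim(A*P_d)\le N-a$, then*
$$\dim(A*P_d)\ \ge\ a+K-1+d\,s(a).$$
*Equality holds for $A=U_a|_X$ whenever $N$ is at least the right-hand side.*

*Proof.* The space $B=(A*P_d)^\perp$ restricts onto some set of $a$ coordinates, and this set is common because $A$ is MDS. Apply (3) and Claim 2.7. The equality is (1). ∎

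The Cauchy–Davenport inequality for codes [15] gives $a+K-1$ here. For large $a$ and $d$, our bound is $(1+o(1))(\sqrt a+\sqrt K)^2$.

*Remarks:*

- Ordinary bivariate locators are almost always optimal. By (1) and the argument of Claim 2.2, $E=U_{t+1}|_X$ and $Q=U'_{t+1}|_X$ form a scheme on $K+2t+d\,s(t+1)$ general points. This is the optimum unless $t$ is a triangular number, in which case Algorithm 1 saves $d$ points.
- Let $N\to\infty$ with $K/N\to R\in(0,1)$. By Theorem 2.1, the largest Byzantine fraction that a locator scheme can handle tends to $\frac12\bigl(1-\sqrt{R(2-R)}\bigr)$. The information-theoretic limit is $\frac12(1-R)$. At $R=\frac12$, these are about $6.7\%$ and $25\%$.
- The assumption that the points are general is needed. On the curve $(z,z^{d+1})$, the space $P_d$ embeds in the univariate polynomials of degree at most $d(d+1)$. So $d(d+1)+1+2t$ distinct points of this curve admit a scheme. This is below the threshold of Theorem 2.1 when $s(t)>(d-1)/2$.

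## 3 Multidimensional Data

**Theorem 3.1.** *For every $m\ge2$ there are constants $c,C>0$, depending only on $m$, with the following property. Let $d\ge1$, $t\ge2$ and*
$$\Delta=d^{m-1}t^{1/m}+d\,t^{1-1/m}.$$
*A general sample of $N$ points in $\mathbb F^m$ admits no $t$-locator scheme for $P_d$ if $N<K+2t+c\Delta$. It admits one if $N\ge K+2t+C\Delta$.*

All implicit constants below depend only on $m$. Define the *excess*
$$\eta(d,t)=\gamma_m(d,t)-K_m(d)+1,$$
so that (4) reads $N\ge K+2t+\eta(d,t)$. Claim 3.2 gives the second term of $\Delta$. Claim 3.3 gives the first term for $t=2$, and Claim 3.4 extends it to larger $t$.

### Many Byzantine Values.

**Claim 3.2.** *For $m,d,t\ge1$, $\gamma_m(d,t)\ge d\,t^{1-1/m}/m$.*

*Proof.* We start with $d=1$ and use induction on $m$. The case $m=1$ is in Claim 2.5. Let $m\ge2$ and $\theta=1-1/m$, and suppose that $t$ is least with $r=\gamma_m(1,t)<t^\theta/m$.

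Apply Claim 2.6 with $k=r+2\lceil t^\theta\rceil-1$. By (a), $h\ge\lceil t^\theta\rceil$. By (b) and induction,
$$g\ge\frac{h^{(m-2)/(m-1)}}{m-1}\ge\frac{t^{2\theta-1}}{m-1}.$$
The sum $u=u_1+u_2$ satisfies $u\le t-h<t$ and
$$t-u=k-h-g\le r+\lceil t^\theta\rceil-1\le(1+1/m)\,t^\theta .$$
By minimality of $t$, we have $\gamma_m(1,u_i)\ge u_i^\theta/m\ge u_it^{\theta-1}/m$. So (c) gives
$$r\ \ge\ \frac{t^\theta}{m}+\Bigl(\frac1{m-1}-\frac{m+1}{m^2}\Bigr)t^{2\theta-1}\ >\ \frac{t^\theta}{m},$$
a contradiction.

For arbitrary $d$, take a $d$-pair $(A,B)$ of rank at least $t$ on $N=\nu_m(d,t)$ general points. Put $A_j=A*P_j$. For $0\le j<d$, the pair $(A_j,A_{j+1}^\perp)$ is a $1$-pair containing $(A,B)$, so its rank is at least $t$. By (3),
$$\dim A_{j+1}-\dim A_j\ge\gamma_m(1,t).$$
Sum over $j$, using $\dim A_0\ge t$ and $\dim A_d\le N-t$. This gives $\gamma_m(d,t)\ge d\,\gamma_m(1,t)$. ∎

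### Two Byzantine Values.

We need Lovász's form of the Kruskal–Katona theorem [13, Problem 13.31]. The *shadow* of a family of $k$-sets consists of the $(k-1)$-sets contained in its members. If the family has $\binom yk$ members, with $y\ge k$ real, then its shadow has at least $\binom y{k-1}$ members.

**Claim 3.3.** *For $m\ge2$ there is $c_0>0$ such that $\eta(d,2)\ge c_0d^{m-1}$ for all $d\ge1$.*

*Proof.* For $m=2$ this follows from Claim 2.7, so let $m\ge3$.

*Step 1: the excess is positive.* Put $K'=K_{m-1}(d)\ge2$, and apply Claim 2.6 with $t=2$ and $k=K'+1$. If $h=0$, then (a) gives $r\ge K'+K_m(d-1)=K$. If $h\ge1$, then (b) forces $h=1$ and $g=K'-1$. In that case $u_1+u_2=1$, and (c) gives $r\ge K'+K-2\ge K$. Thus $\eta(d,2)\ge1$ for every $d$.

Let $n=\nu_m(d,2)-K=\eta(d,2)+3$. It remains to show that $n=\Omega(d^{m-1})$ as $d\to\infty$. We may assume $n\le d^{m-1}$.

*Step 2: a special sample.* We use the interpolation lattice of Chung and Yao [4]. Take general affine functions $\ell_1,\dots,\ell_{d+m}$. Each $m$-set $I$ of indices defines the point $x_I$ at which the $\ell_i$ with $i\in I$ vanish. There are $K$ such points, and their Lagrange polynomials are
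$$L_I=\prod_{i\notin I}\frac{\ell_i}{\ell_i(x_I)}\in P_d .$$
Each $(m-1)$-set $R$ defines a *line*, which contains the $d+1$ points $x_I$ with $I\supset R$. Each point lies on $m$ lines.

Add $n$ general points $z_1,\dots,z_n$. Then any $K$ of the $K+n$ evaluations on $P_d$ are independent. Consequently:

$(\ast)$ *A nonzero vector orthogonal to $P_d$ on this sample has fewer than $n$ zeros.*

*Step 3: a linear map of small rank.* Keep the $z_j$ fixed. Let $W$ be the variety of all $(\xi,M)$, where $\xi=(\xi_I)\in(\mathbb F^m)^K$ and $M$ is a $2$-system on the list $(\xi,z)$. By the definition of $n$, $W$ projects onto $(\mathbb F^m)^K$. So some irreducible component has dense image. This component is invariant under the connected group $GL_2\times GL_2$, and by Claim 2.4 its image is everything. Hence it contains a point $(x,M)$ over $x=(x_I)$. Its Zariski tangent space at that point has dimension at least $mK$.

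Write $\langle G,H\rangle=\det(G+H)-\det G-\det H$, a bilinear form on $2\times2$ matrices. Consider the tangent vectors $(\dot\xi,\dot M)$ with $\dot M_{z_j}=0$ for all $j$. They form a space of dimension at least $mK-4n$. Differentiating (2) with $p=L_I$, and differentiating $\det M_I=0$, we get
$$\dot M_I=-\sum_J\bigl(\nabla L_I(x_J)\cdot\dot\xi_J\bigr)M_J,\qquad\langle M_I,\dot M_I\rangle=0 .$$
So such a tangent vector is determined by $\dot\xi$, and $\dot\xi$ lies in the kernel of the map
$$\Lambda:\mathbb F^{mK}\to\mathbb F^K,\qquad \Lambda(\dot\xi)_I=\sum_J\langle M_I,M_J\rangle\,\nabla L_I(x_J)\cdot\dot\xi_J .$$
It follows that $\operatorname{rank}\Lambda\le4n$.

*Step 4: few lines are active.* Call a line $R$ *active* if $\langle M_I,M_J\rangle\ne0$ for two distinct points $x_I,x_J$ on it. For such a line, let $\dot\xi_J$ be its direction and let the other components of $\dot\xi$ be zero.

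The Lagrange polynomial of a point off the line vanishes on the whole line. So $\Lambda(\dot\xi)$ is supported on the line. The restriction of $L_I$ to the line is nonzero, has degree at most $d$, and has $d$ distinct roots, including $x_J$. The root $x_J$ is therefore simple, and $\Lambda(\dot\xi)_I\ne0$.

Thus every active line supports a nonzero vector in the image of $\Lambda$. Choose an active line and a point in the support of its vector, discard the $m$ lines through that point, and repeat. Each chosen vector vanishes at all previously chosen points, so these vectors are independent. Hence there are at most $4mn$ active lines.

*Step 5: few lines are inactive.* By (2) and $(\ast)$, fewer than $n$ of the $M_I$ are zero. At most $mn$ lines pass through these points. Call a line *flat* if it is inactive and avoids them.

Write each nonzero $M_I$ as $a_Ib_I^{\mathsf T}$. Then $\langle M_I,M_J\rangle=\det(a_I,a_J)\det(b_I,b_J)$. On a flat line, either all the $a_I$ are parallel or all the $b_I$ are parallel. Indeed, suppose $a_I$ and $a_J$ are not parallel. Then $b_I$ and $b_J$ are parallel. At any other point, the $a$-vector is not parallel to at least one of $a_I,a_J$, so the $b$-vector is parallel to $b_I$.

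By symmetry, it suffices to count flat lines of the first kind. For a direction $v$ in $\mathbb F^2$, let $\mathcal L_v$ be the family of flat lines on which every $a_I$ has direction $v$. Take a nonzero row vector $w$ that annihilates $v$. Since the span of the matrices contains an invertible one, the rows $wM_x$ are not all zero. By (2) and $(\ast)$, fewer than $n$ of them are zero. So fewer than $n$ of the $a_I$ have direction $v$, and
$$|\mathcal L_v|\le\frac{mn}{d+1}\le md^{m-2}.$$

If $\mathcal L_v$ is nonempty, write $|\mathcal L_v|=\binom y{m-1}$. Then $y=O(d^{(m-2)/(m-1)})=o(d)$. By Kruskal–Katona, $|\mathcal L_v|$ is at most $y$ times the size of its shadow. Two lines that share $m-2$ indices meet at a lattice point, so the shadows of different families $\mathcal L_v$ are disjoint. Therefore
$$\sum_v|\mathcal L_v|\le o(d)\binom{d+m}{m-2}=o(d^{m-1}).$$

Counting all lines, we obtain
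$$\binom{d+m}{m-1}\le5mn+o(d^{m-1}),$$
and so $n=\Omega(d^{m-1})$. ∎

### Splitting the Sample into Clusters.

**Claim 3.4.** *If $q,f\ge1$ are integers with $mq(f+1)\le d$, then $\eta(d,q^m+1)\ge q^m\,\eta(f,2)$.*

*Proof.* Put $L=q^m$, and let $y_1,\dots,y_L$ be a product grid with side $q$. Consider the map that sends $p\in P_d$ to its Taylor polynomials of order $f$ at all the $y_i$. It is onto, because products of univariate Hermite interpolants have total degree less than $mq(f+1)$. Its kernel has dimension $K_m(d)-LK_m(f)$. Choose a set $Z$ of that many points so that the kernel restricts bijectively onto $\mathbb F^Z$.

Let $X'$ be a general list of $\nu_m(f,2)-1=K_m(f)+\eta(f,2)+2$ points. For $\varepsilon\in\mathbb F$, let $X(\varepsilon)$ consist of $Z$ and the $L$ clusters $y_i+\varepsilon X'$. Its size is
$$N_0=K_m(d)+L\bigl(\eta(f,2)+2\bigr).$$
The claim is equivalent to $\nu_m(d,L+1)>N_0$. Suppose this fails. Then every $X(\varepsilon)$ carries an $(L+1)$-system.

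For each $i$ and each monomial $x^\alpha$ with $|\alpha|\le f$, choose $p_{i,\alpha}\in P_d$ that vanishes on $Z$ and whose Taylor polynomials are $(x-y_i)^\alpha$ at $y_i$ and zero at the other centers. For $z\in Z$, choose $p_z$ in the kernel that restricts to the indicator of $z$ on $Z$. The entries of the vectors
$$\varepsilon^{-|\alpha|}p_{i,\alpha}|_{X(\varepsilon)}\qquad\text{and}\qquad p_z|_{X(\varepsilon)}$$
are polynomials in $\varepsilon$. At $\varepsilon=0$, the first vector equals $x^\alpha|_{X'}$ on cluster $i$ and is zero elsewhere. The second is the indicator of $z$.

For each $\varepsilon\ne0$, some tuple of $(L+1)\times(L+1)$ matrices in $\mathcal M$ is orthogonal to all these vectors, in the sense of (2). By Claim 2.4, the same holds at $\varepsilon=0$. Factoring this tuple gives spaces $A,B$ with a common set $T$ of size $L+1$.

All products $ab$ vanish on $Z$, so $T$ avoids $Z$. On each cluster, $A$ and $B$ restrict to an $f$-pair on $X'$, and its rank is at most one by the choice of $X'$. Hence $|T|\le L$, a contradiction. ∎

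### Combining the Bounds.

*Proof of Theorem 3.1.* Put $\tau=t^{1/m}>1$, so that $\Delta=d^{m-1}\tau+d\tau^{m-1}$. We first show that
$$\eta(d,t)=\Omega\bigl(d^{m-1}\min(\tau,d)\bigr).\tag{5}$$
For $d<2m$, this follows from Claim 3.3 and monotonicity in $t$. For $d\ge2m$, take
$$q=\min\bigl(\lceil\tau\rceil-1,\ \lfloor d/(2m)\rfloor\bigr),\qquad f=\lfloor d/(mq)\rfloor-1 .$$
Then $q\ge\frac12\min(\tau,d/(2m))$, $q^m+1\le t$, and $f\ge\max(1,d/(3mq))$. Monotonicity and Claims 3.3 and 3.4 give
$$\eta(d,t)\ge c_0q^mf^{m-1}\ge c_0(3m)^{1-m}\,q\,d^{m-1},$$
which proves (5).

Let $C_0=m2^{m+1}$. If $\tau\le C_0d$, then $\Delta=O(d^{m-1}\min(\tau,d))$, and (5) gives $\eta(d,t)=\Omega(\Delta)$. If $\tau>C_0d$, then $K\le(2d)^m\le d\tau^{m-1}/(2m)$, and Claim 3.2 gives
$$\eta(d,t)\ge\frac{d\tau^{m-1}}{2m}\ge\frac{\Delta}{4m}.$$
Together with (4), this proves the lower bound.

For the upper bound, let $s\ge1$ be least with $K_m(s)\ge t$. Since $s^m/m!\le K_m(s-1)<t$, we have $s\le m\tau$. By Claim 2.2 with $U=P_s$, it suffices that $N\ge K_m(s+d)+t+1$. This number is at most
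$$K+2t+\bigl[K_m(s+d)-K_m(d)-K_m(s-1)\bigr].$$
The bracket is a polynomial in $s,d$ of total degree $m$ in which $s^m$ and $d^m$ cancel. It is therefore $O(d^{m-1}s+ds^{m-1})=O(\Delta)$. ∎

## 4 Conclusions

On a line, error locators use no more datapoints than unique reconstruction requires. For random points in every fixed dimension $m\ge2$, this fails as soon as $t\ge2$. When $t$ is proportional to $K$, the loss is a constant fraction of the sample, whichever locators are used. In the plane we have determined the loss exactly, and in higher dimensions up to a factor that depends on $m$.

Two questions remain open. The first is the leading constant of the excess for $m\ge3$. The second is whether a polynomial-time decoder outside Definition 1.1 can correct $t$ Byzantine values from $K+2t$ random planar points. Our bounds do not rule this out.
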